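# Near-Optimal Communication on Every Network for AUPRC Maximization over a Finite Set of Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits a decentralized network must exchange to find, among $N\ge2$ given models, one whose Area Under the Precision-Recall Curve (AUPRC) on the pooled data is within $\epsilon$ of the best. The $K$ devices hold datasets of equal size and equal positive rate $\pi\le 1/2$, and each knows only the labels and scores of its own samples. For every connected network, we show that the optimal number of bits on the busiest link is $N(\psi/\epsilon^2)^{1/3}$ up to polylogarithmic factors, provided that $\epsilon$ is small enough and the local datasets are large enough. Here $\psi\le1$ is an explicit function of $\pi$ and the cuts of the network. The rate improves on the $N/\epsilon$ given by quantile summaries, and the lower bound allows randomness and any number of rounds. The cost is $N\epsilon^{-2/3}$ on a ring and $N\epsilon^{-2/3}(1+\pi K)^{-1/3}$ on a torus, hypercube or bounded-degree expander. In particular, the spectral gap does not determine it.

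## 1 Introduction

When positive samples are rare, classifiers are commonly compared by AUPRC, computed on a finite sample as the average precision (AP). The data are often spread over devices that communicate only with their neighbors. Accuracy can then be computed by adding local counts. AP cannot, because it depends on the rank of each positive sample among the samples of all devices.

Gao, Duan, Zhang and Wu [7] asked how much communication decentralized AUPRC maximization needs and how the topology affects it. Their methods find a stationary point of the average of smoothed *local* APs, in a number of rounds bounded through the spectral gap. However, this objective never compares samples from different devices. If every device ranks its positives first but the devices' score ranges are disjoint, then every local AP equals 1 while the pooled AP is at most $1/K+2\pi$.

In this paper, we determine the communication needed for the pooled AP itself, without smoothing and with global optimality. We consider a finite set of $N$ models, such as training checkpoints or hyperparameter settings, accessed through their scores. Our contributions are as follows, and Table 1 compares them with earlier bounds.

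- We define a cut parameter $\Psi$ of a network with arbitrary link capacities. We give a protocol that respects the capacities up to polylogarithmic factors and estimates the pooled AP of a model with error $\tilde O(\sqrt\Psi)$ (Theorem 4.1).
- For large enough local datasets, we prove that $N$ times these capacities do not suffice to find a model within $\sqrt\Psi/\mathrm{polylog}$ of the best (Theorem 4.2). This holds for each individual network.
- We compute the parameter for standard topologies (Section 6). With rare positives, AUPRC can cost polynomially more than the Area Under the ROC Curve (AUROC).

| Method | Metric | Network | Bits per link and model |
|---|---|---|---|
| Histograms [6] | AUROC | star | $\tilde O(1/\epsilon)$ |
| Sampled quantiles [11] | AUROC | star | $\tilde O(1+1/(\epsilon\sqrt K))$ |
| Relative-error sketches [5] | AUPRC | any | $\tilde O(1/\epsilon)$ |
| Greater-than estimation [8] | AUROC | two parties | $\tilde\Theta(\epsilon^{-2/3})$ |
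| This work | AUPRC | any | $\tilde\Theta((\psi/\epsilon^2)^{1/3})$ |

Table 1: Communication for additive error $\epsilon$. The second and third rows are consequences of the rank guarantees in the cited papers. The last row holds under the conditions of Corollary 4.1.

## 2 Related Works

### 2.1 AUC Maximization and Evaluation

**AUPRC Maximization.** Qi et al. [13] treated smoothed AP as a compositional objective, and [17, 12] gave faster methods. The decentralized methods of [7, 19] optimize an average of local objectives, while [9] handles objectives coupled across machines by using a server. All of these guarantees concern stationary points of a surrogate.

**Distributed Evaluation.** Histograms and quantile summaries [6, 11, 5] estimate all ranks, at a cost linear in $1/\epsilon$. Gossip estimators of rank statistics are studied in [16]. The closest work is that of Gopalan et al. [8], who showed that two parties need $\tilde\Theta(\epsilon^{-2/3})$ bits to estimate $\Pr[X\ge Y]$, which is AUROC. The exponent $2/3$ and its connection with the Gap-Hamming problem are due to them. Our problem differs in that AP is not a pairwise average, the network is arbitrary, and the task is to select among many models.

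### 2.2 Communication Complexity

**Networks.** Topology-dependent bounds for other functions appear in [4]. Lower bounds that accumulate small errors over many parties appear in [18]. Our protocol is built from stratified sampling, Räcke's tree decomposition [14] and sorting networks [2].

**Correlation Detection.** Chakrabarti and Regev [3] proved the Gap-Hamming lower bound through a Gaussian correlation inequality. Hadar et al. [10] bounded the divergence of a transcript under correlated inputs from its law under independent inputs. Selecting one of $N$ models leads us to the opposite divergence, with information measured under independence. We derive that bound from Talagrand's inequality [15]. Couplings of limited mutual information were combined with this inequality earlier in [1].

## 3 Preliminaries

### 3.1 Pooled Average Precision

Sort the pooled samples by decreasing score under a model $h$. If there are $M$ positives and the $q$-th of them has rank $r_q$, then

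$$\mathrm{AP}(h)=\frac1M\sum_{q=1}^M\frac q{r_q}. \tag{3.1}$$

AP depends only on the sequence of labels. It is therefore also defined for any multiset of items in which equal scores carry equal labels. If the $q$-th positive has rank $r$ and is swapped with a negative at rank $r+1$, then AP decreases by

$$\kappa(q,r)=\frac{q}{Mr(r+1)}. \tag{3.2}$$

### 3.2 Problem Setup

The network is a connected graph $G=(V,E)$ on $K\ge2$ devices. Each link $e$ has an integer capacity $c_e\ge1$. We write $c(S)$ for the total capacity of the links leaving $S\subset V$, and $C=\sum_ec_e$.

**Assumption 1.** Each device has $n$ samples, of which $m\ge1$ are positive, and $\pi=m/n\le1/2$. Thus $M=Km$. The local datasets are otherwise arbitrary.

**Assumption 2.** Each of the models $h_1,\dots,h_N$ gives distinct $w$-bit scores to the $Kn$ samples, where $w\ge\log_2(2Kn)$. The input of a device consists of the labels and scores of its own samples.

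**Assumption 3.** The devices know the network and the parameters, share randomness, and compute for free. In each round, the shared randomness and the history of a link determine whether the link is idle and, if not, which endpoint sends a bit.

A protocol solves *$\epsilon$-maximization* if, on every input, with probability at least $2/3$ all devices output an index $i$ with $\mathrm{AP}(h_i)\ge\max_{i'}\mathrm{AP}(h_{i'})-\epsilon$. We put $\Lambda=w+\log_2(NC)$. Polylogarithmic factors are powers of $\Lambda$ and $\log(1/\epsilon)$.

Our cut parameter is

$$\Psi=\Psi_\pi(G,c)=\max\sum_j\frac{\mu_j^2}{c(S_j)^3}, \tag{3.3}$$

where the maximum is over families of disjoint nonempty sets $S_j\subset V$ and masses $\mu_j$ such that

$$|S_j|\le\frac K2,\qquad 0\le\mu_j\le\frac{|S_j|}{\pi K},\qquad\sum_j\mu_j\le1.$$

The mass $\mu_j$ represents the share of the $M$ highest-ranked samples held by $S_j$. Note that $K^{-2}C^{-3}\le\Psi\le1$. We write $\psi$ for the value of $\Psi$ when all capacities equal 1.

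We use the following known result.

**LEMMA 3.1** (Räcke [14]). *There is a rooted tree $\mathcal T$ of height $O(\log K)$, whose leaves are the devices and whose inner vertices have at least two children, with the following property. Give each tree edge $f$ the capacity $c_f=c(S)$, where $S$ is the set of devices on one side of $f$. Suppose that demands between devices, routed in $\mathcal T$, put load at most $zc_f$ on every $f$. Then they can be routed as a fractional flow in $G$ with load $O(zc_e\log^3K)$ on every link $e$.*

## 4 The Communication Complexity of Decentralized AUPRC Maximization

### 4.1 A Cut-Adaptive Protocol

Algorithm 1 moves the data along $\mathcal T$ and compresses it before each edge. The inner vertices of $\mathcal T$ are virtual, and Lemma 5.3 shows how the devices simulate them.

Start at the root of $\mathcal T$, and move to a child with more than $K/2$ devices below it for as long as one exists. This ends at an inner vertex $o$, which we make the new root. For $v\ne o$, the set $S_v$ of devices below $v$ now satisfies $1\le|S_v|\le K/2$. The *budget* $b_v$ is the largest power of two not exceeding any capacity on the path from $v$ to $o$. Budgets do not decrease toward the root.

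For $L=1,2,4,\dots$, *band* $L$ consists of the items with ranks in $[L,2L)$. Given some scores in a band, called *splitters*, the *cells* are the individual splitter values and the gaps that they leave. To *collapse* a group of items with one label, we choose a uniformly random member and give its score to all members. The group is then described by one record (score, label, multiplicity).

---

**Algorithm 1** Cut-adaptive collapse

**Input:** the scores of one model, stored at the leaves of $\mathcal T$.

1. Find and announce the scores at ranks $1,2,4,\dots$, which delimit the bands.
2. **For** each budget value $b$, in increasing order:
   - (a) For each band $L$, containing $L'$ items, find the scores at ranks $L-1+\lceil tL'/b\rceil$, $t=1,\dots,b$, in the current pooled multiset. Send these splitters to all $v$ with $b_v\ge b$.
   - (b) Process the vertices with $b_v=b$ in order of decreasing depth. For each band, $v$ sorts the $n_v$ items of that band that it holds by label and then by score. It cuts this list wherever the label or the cell changes, and after every $\lceil n_v/b\rceil$-th item. It collapses the pieces independently and moves them to its parent.
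3. The root computes and announces the AP of the multiset that it holds.

---

**THEOREM 4.1.** *Under Assumptions 1–3, Algorithm 1 can be run on $G$ with at most $c_e\Lambda^{O(1)}$ bits on each link $e$. With probability at least $1-1/(3N)$, its error is $O(\Lambda^4\sqrt\Psi)$. Hence $Nc_e\Lambda^{O(1)}$ bits on each link $e$ suffice for $\epsilon$-maximization with $\epsilon=O(\Lambda^4\sqrt\Psi)$.*

**Remark 1.** Each model is handled separately with fresh randomness, so the models may be chosen adaptively. No features are transmitted. The cost of distributing the models themselves is not counted.

### 4.2 A Matching Lower Bound

**THEOREM 4.2.** *There is an absolute constant $A$ such that the following holds under Assumptions 1–3. If $N\ge2$, $m\ge AC\log_2N$ and $\epsilon\le\sqrt\Psi/(A\Lambda^2)$, then no protocol that sends at most $Nc_e$ bits on each link $e$ solves $\epsilon$-maximization.*

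**COROLLARY 4.1.** *For $\epsilon\in(0,1)$, let $T=(\psi/\epsilon^2)^{1/3}$ and $\Lambda_\epsilon=w+\log_2(N/\epsilon)$. Under Assumptions 1–3, let $B$ be the least number of bits per link that suffices for $\epsilon$-maximization. Then $B\le N(1+T)\Lambda_\epsilon^{O(1)}$. If also $N\ge2$, $T\ge A'\Lambda_\epsilon^2$ and $m\ge A'|E|T\log_2N$, for a large absolute constant $A'$, then $B=\Omega(NT/\Lambda_\epsilon^2)$.*

*Proof.* If all capacities equal $t$, then $\Psi=\psi/t^3=\epsilon^2(T/t)^3$. Apply Theorem 4.1 with $t=\lceil A'\Lambda_\epsilon^3T\rceil$ and Theorem 4.2 with $t=\lfloor T/(A'\Lambda_\epsilon^2)\rfloor$. In both cases $\Lambda=O(\Lambda_\epsilon)$. ∎

**Remark 2.** The lower bound also applies when raw samples may be sent: give each sample $N$ features and let $h_i$ return the $i$-th. It does not cover families of models that share a much shorter feature vector.

## 5 Proofs

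### 5.1 Proof of Theorem 4.1

Fix a band $L$ and put $Z=\max\{L,M\}$. Every swap inside the band has $r\ge L$ and $1\le q\le\min\{r,M\}$.

**LEMMA 5.1.** *For such $q$ and $r$,*

$$\kappa(q,r)\le\frac1{LZ},\qquad|\kappa(q+1,r+1)-\kappa(q,r)|\le\frac1{ML^2},\qquad|\kappa(q,r+1)-\kappa(q,r)|\le\frac2{L^2Z}.$$

*Proof.* We have $\kappa(q,r)\le\min\{r,M\}/(Mr^2)=1/(r\max\{r,M\})$. The two differences equal $|r-2q|/(Mr(r+1)(r+2))$ and $2\kappa(q,r)/(r+2)$, and $|r-2q|\le r$. ∎

**LEMMA 5.2.** *Suppose that each cell of the band is a single score or contains at most $L/b$ items. Independently collapse disjoint groups $g$ of sizes $a_g$, each having one label and lying in one cell. Put $\sigma^2=\sum_{g:\,a_g\ge2}a_g^2/(bZ)^2$. With probability at least $1-\delta$, AP changes by at most $(4+\sqrt{\ln(2/\delta)})\,\sigma$.*

*Proof.* Groups of size one and groups in single-score cells do not change, so we ignore them. No collapse moves an item out of its cell.

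Consider a group $g$ of size $a$ with scores $s_1\ge\dots\ge s_a$, and fix all other items. Start with the whole group at the top of its cell, and lower members $a,a-1,\dots,1$ to their places by adjacent swaps. Let $z$ be an item of the cell with the opposite label. Among the items outside $g$, let $r_z$ lie above $z$, of which $q_z$ are positive. When member $u$ passes $z$, exactly $u-1$ members of $g$ are above it. The swap therefore has weight

$$\kappa_{z,u}=\begin{cases}\kappa(q_z+u,\,r_z+u)&\text{if $g$ is positive},\\ \kappa(q_z+1,\,r_z+u)&\text{if $g$ is negative}.\end{cases}$$

Let $\phi_u(s)$ be the sum of $\kappa_{z,u}$ over such $z$ with score above $s$. Then

$$\mathrm{AP}=\mathrm{const}\mp\sum_{u=1}^a\phi_u(s_u), \tag{5.1}$$

where the sign depends only on the label of $g$. By Lemma 5.1, $0\le\phi_u\le1/(bZ)$. Hence changing the random choice of $g$ changes AP by at most $a/(bZ)$. By McDiarmid's inequality, the new AP is within $\sqrt{\ln(2/\delta)}\,\sigma$ of its mean with probability at least $1-\delta$.

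It remains to bound the bias. Let $\nu_g$ be the number of items in the band with the label of $g$. We have $\nu_g\le\min\{L,M\}=LM/Z$ for positives and $\nu_g\le L$ for negatives. In both cases Lemma 5.1 gives $|\kappa_{z,u+1}-\kappa_{z,u}|\le2/(LZ\nu_g)$, so $|\phi_u-\phi_{u'}|\le2a/(bZ\nu_g)$. By (5.1), the expected change caused by collapsing $g$ has absolute value

$$\Big|\frac1a\sum_{u,u'}\big(\phi_u(s_{u'})-\phi_{u'}(s_{u'})\big)\Big|\le\frac{2a^2}{bZ\nu_g}\le2\sigma\,\frac a{\nu_g}.$$

Collapse the groups one at a time and add these bounds. The ratios $a_g/\nu_g$ sum to at most 1 for each label, so the total bias is at most $4\sigma$. ∎

**LEMMA 5.3.** *Algorithm 1 can be run on $G$ with at most $c_e\Lambda^{O(1)}$ bits on each link $e$ and with rounding error at most $\sqrt\Psi$.*

*Proof.* A *word* has $O(\Lambda)$ bits. A *gate* is a possibly randomized map from $O(1)$ words to $O(1)$ words, and a *wire* carries one word between two gates. Let $W_v$ be the total capacity of the tree edges at $v$.

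*Step 1: a circuit on the tree.* We express the algorithm as a circuit whose wiring does not depend on the data, such that for some integer $Q=\Lambda^{O(1)}$:

- each vertex $v$ owns at most $QW_v$ gates;
- each wire stays within a vertex or crosses one tree edge, and at most $Qc_f$ wires cross edge $f$.

A device computes locally and owns only one terminal gate for each of its wires.

In Step 2(b), the label and the cell take at most $2(2b+1)$ joint values, and there are at most $b-1$ further cuts. Thus $v$ sends at most $6b_v$ records per band. We pad each message to this length with empty records, so an inner vertex holds at most $6W_v$ records per band. There are at most $w$ bands. A list of length $z$ can be sorted with $O(z\log^2z)$ gates [2]. A *scan*, which computes running sums or carries a value along the list, takes $O(z)$ gates. The three operations of the algorithm are implemented as follows.

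*Finding splitters.* When stage $b$ begins, every vertex with a smaller budget has passed on all its data. The data therefore lie in the subtree formed by $o$ and the vertices with $b_v\ge b$, whose edges have capacity at least $b$. The root finds $b$ order statistics by $w$ rounds of simultaneous bisection. In each round, $b$ thresholds are copied down this subtree and $b$ counts are added up it. A vertex obtains its own counts by sorting the thresholds with its records, scanning, and sorting back. The band boundaries are found in the same way, one at a time.

*Collapsing.* Sorting the records with the splitters and scanning gives each record its cell. Sorting by label and score and scanning gives $n_v$ and the positions where the label or cell changes. Sorting these positions with the multiples of $\lceil n_v/b\rceil$ gives the groups. We draw a uniform position in each group, and read off its score and label by another sort and scan. A final sort moves the nonempty records to the front.

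*Computing AP.* After a sort and a scan, each positive record of multiplicity $a$ knows the numbers $q$ and $r$ of positives and of items above it. It contributes $M^{-1}\sum_{u=1}^a(q+u)/(r+u)$, which is a function of three words. Since $\Psi\ge2^{-O(\Lambda)}$, rounding the contributions to words costs at most $\sqrt\Psi$ in total.

Each inner vertex thus performs $\Lambda^{O(1)}$ sorts and scans on lists of length $O(wW_v)$, which gives the required circuit.

*Step 2: placing the gates on devices.* Split each link $e$ into $c_e$ unit links. For a unit link $g$, let $P_g$ be the tree path between its endpoints. It has $O(\log K)$ vertices. A tree edge $f$ lies on exactly $c_f$ of these paths, and a vertex $v$ lies on at least $W_v/2$ of them. Assign the gates of $v$ to the unit links whose paths contain $v$, with at most $2Q$ gates to each. Host each gate at an endpoint of its unit link, using $v$ itself if $v$ is a device.

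Consider a wire from a gate of $v$ assigned to $g$ to a gate of $v'$ assigned to $g'$. The tree path between the two hosts lies in $P_g\cup P_{g'}$, together with the edge $vv'$ if $v\ne v'$. Each unit link is assigned $O(Q\log K)$ gates, each with $O(1)$ wires. Hence the wires put load $O(c_fQ\log K)$ on every tree edge $f$.

By Lemma 3.1, they can be routed fractionally in $G$ with loads $c_e\Lambda^{O(1)}$. Choose one path for each wire independently according to its flow. By Chernoff's bound and a union bound over links, some choice has all loads at most $c_e\Lambda^{O(1)}$. We fix such a choice in advance. ∎

*Proof of Theorem 4.1.* Divide the collapses into steps, one for each combination of budget, depth and band. There are $O(\Lambda^3)$ steps. Collapses preserve the number of items in each band and in each current cell. By the choice of splitters, every gap contains fewer than $L'/b\le L/b$ items. Thus Lemma 5.2 applies to each step, conditionally on the past.

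Fix a step, and put $\mu_v=n_v/Z$ for each vertex in it. Here $n_v$ is the number of band items that originated in $S_v$, and these sets $S_v$ are disjoint. If $v$ has a group of size at least 2, then $n_v>b$ and all its groups have size at most $2n_v/b$. Therefore

$$\sigma^2\le\frac2{b^3}\sum_v\mu_v^2 .$$

Let $v^*\ne o$ be the highest ancestor of $v$ with budget $b$, possibly $v$ itself. By the definition of budgets, $c(S_{v^*})<2b$. Distinct vertices $v^*$ have disjoint sets $S_{v^*}$. Let $\mu^*$ be the sum of $\mu_v$ over the vertices of the step with a given $v^*$. Then $\mu^*\le|S_{v^*}|n/M=|S_{v^*}|/(\pi K)$, and these masses sum to at most $L/Z\le1$. They are feasible in (3.3), so

$$\sigma^2\le16\sum_{v^*}\frac{(\mu^*)^2}{c(S_{v^*})^3}\le16\Psi .$$

Let $\delta$ be $1/(3N)$ divided by the number of steps. With probability at least $1-1/(3N)$, every step changes AP by $O(\sqrt{\Lambda\Psi})$. Summing over the steps and applying Lemma 5.3 proves the error bound. For maximization, run the algorithm on every model and output one with the largest estimate. ∎

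**Remark 3.** The same proof gives Theorem 4.1 for AUROC with $\Psi_{1/2}$ in place of $\Psi_\pi$. Copy each positive $n-m$ times and each negative $m$ times. This preserves AUROC and leaves an equal number $M'$ of items with each label. Treat all items as one band, with $L=Z=2M'$. Every swap has weight $4/(LZ)$, so Lemma 5.2 holds with no bias and with $4\sigma$ in place of $\sigma$. The masses are $\mu_v=|S_v|/K$.

### 5.2 Proof of Theorem 4.2

We first show that a network cannot locate a weak correlation planted in one of $N$ coordinates. We then encode that task as AUPRC maximization.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$. A pair of standard Gaussian vectors with coordinatewise correlation $\rho\in[0,1)$ has density $k_\rho$ with respect to $\gamma\otimes\gamma$, where

$$\ln k_\rho(x,y)=-\frac D2\ln(1-\rho^2)+\frac{2\rho\langle x,y\rangle-\rho^2\|x\|^2-\rho^2\|y\|^2}{2(1-\rho^2)}. \tag{5.2}$$

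The first term equals the mutual information of the pair.

**LEMMA 5.4.** *Let $\alpha,\beta$ be probability measures with bounded densities with respect to $\gamma$, and with means $\bar\alpha,\bar\beta$. Then*

$$\int\ln\Big(\int k_\rho(x,y)\,\alpha(dx)\Big)\beta(dy)\ge\frac{\rho\langle\bar\alpha,\bar\beta\rangle-2\rho^2\big(\mathrm{KL}(\alpha\|\gamma)+\mathrm{KL}(\beta\|\gamma)\big)}{1-\rho^2}.$$

*Proof.* Talagrand's inequality [15] states that $\xi\sim\gamma$ and $X\sim\alpha$ can be coupled with $\mathbb E\|X-\xi\|^2\le2\,\mathrm{KL}(\alpha\|\gamma)$. Take a $\rho$-correlated pair $(\xi,\xi')$. Draw $X$ given $\xi$ by this coupling, and independently draw $Y\sim\beta$ given $\xi'$ by the corresponding coupling. Put $U=X-\xi$ and $U'=Y-\xi'$.

By the Gibbs variational inequality,

$$\ln\int k_\rho(x,y)\,\alpha(dx)\ge\mathbb E[\ln k_\rho(X,y)\mid Y=y]-\mathrm{KL}(P_{X|Y=y}\|\alpha).$$

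So the left side of the lemma is at least $\mathbb E\ln k_\rho(X,Y)-I(X;Y)$. By data processing, $I(X;Y)\le I(\xi;\xi')$. By (5.2), the left side is therefore at least $R/(2(1-\rho^2))$, where

$$R=\mathbb E\big[2\rho\langle X,Y\rangle-\rho^2\|X\|^2-\rho^2\|Y\|^2\big].$$

Since $\xi'-\rho\xi$ is independent of $(\xi,X)$, we have $\mathbb E\langle U,\xi'\rangle=\rho\,\mathbb E\langle U,\xi\rangle$. Likewise $\mathbb E\langle U',\xi\rangle=\rho\,\mathbb E\langle U',\xi'\rangle$. When $R$ is expanded, all terms containing $\xi$ or $\xi'$ cancel, leaving

$$R=2\rho\,\mathbb E\langle U,U'\rangle-\rho^2\big(\mathbb E\|U\|^2+\mathbb E\|U'\|^2\big).$$

By the Hermite expansion, a function of $\xi$ and a function of $\xi'$ have correlation at most $\rho$ in absolute value. Applying this to the coordinates of $\mathbb E[U|\xi]$ and $\mathbb E[U'|\xi']$ gives

$$\mathbb E\langle U,U'\rangle\ge\langle\bar\alpha,\bar\beta\rangle-\frac\rho2\big(\mathbb E\|U\|^2+\mathbb E\|U'\|^2\big).$$

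Hence $R\ge2\rho\langle\bar\alpha,\bar\beta\rangle-4\rho^2(\mathrm{KL}(\alpha\|\gamma)+\mathrm{KL}(\beta\|\gamma))$. ∎

Now partition $V$ into nonempty sets $S_0,S_1,\dots,S_J$. The devices of $S_0$ know $y=(y^1,\dots,y^N)$. For $j\ge1$, those of $S_j$ know $x_j=(x_j^1,\dots,x_j^N)$. Under $P_0$, all these vectors are independent with law $\gamma$. Under $P_i$, each $x_j^i$ is replaced by $\rho_jy^i+\sqrt{1-\rho_j^2}\,x_j^i$, where $0\le\rho_j\le1/2$.

**LEMMA 5.5.** *Consider a deterministic protocol with at most $Nc_e$ bits on each link $e$. Let $\Pi$ be the history of all links between different parts, and let $\tilde P_i$ be the law of $(\Pi,y)$ under $P_i$. Then*

$$\frac1N\sum_{i=1}^N\mathrm{KL}(\tilde P_0\|\tilde P_i)\le2\sum_{j=1}^J\rho_j^2\,c(S_j).$$

*Proof.* Let $\Pi_j$ be the history of the links leaving $S_j$. By Assumption 3, it takes at most $2^{Nc(S_j)}$ values. What a part sends depends only on its input and on what it has received. Hence the inputs that produce a given $\Pi$ form a product set $\mathcal B\times\prod_j\mathcal A_j$, where $\mathcal A_j$ is the set of $x_j$ consistent with $\Pi_j$. Similarly, the inputs that produce a given $\Pi_j$ form the product of $\mathcal A_j$ with a set of values of the other inputs.

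Let $\alpha_j^i$ and $\beta_j^i$ be the laws of $x_j^i$ and $y^i$ given $\Pi_j$ under $P_0$. Given $y$, the $x_j$ are independent under both $P_0$ and $P_i$. Therefore

$$\frac{d\tilde P_i}{d\tilde P_0}=\prod_j\frac{P_i(x_j\in\mathcal A_j\mid y)}{P_0(x_j\in\mathcal A_j)}=\prod_j\int k_{\rho_j}(x,y^i)\,\alpha_j^i(dx).$$

Take the negative logarithm and the expectation under $P_0$. In the $j$-th term, condition on $\Pi_j$ and apply Lemma 5.4. Since $x_j^i$ and $y^i$ are independent given $\Pi_j$,

$$\mathbb E_0\langle\bar\alpha_j^i,\bar\beta_j^i\rangle=\mathbb E_0\langle x_j^i,y^i\rangle=0.$$

With mutual information taken under $P_0$, we obtain

$$\mathrm{KL}(\tilde P_0\|\tilde P_i)\le\sum_j\frac{2\rho_j^2}{1-\rho_j^2}\big(I(x_j^i;\Pi_j)+I(y^i;\Pi_j)\big).$$

For fixed $j$, the $2N$ vectors $x_j^i,y^i$ are independent. Their mutual informations with $\Pi_j$ thus sum to at most $H(\Pi_j)\le Nc(S_j)\ln2$. Finally, $\frac83\ln2<2$. ∎

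*Proof of Theorem 4.2.*

*Step 1: choosing the parts.* Take a family attaining (3.3). Put each set in its own class, and merge two classes whenever they have at most $K/2$ devices together. At the end, any two classes have more than $K/2$ devices together, so there are at most three classes. Keep the one that contributes most to (3.3). Split it according to $\lfloor\log_2c(S_j)\rfloor$, which takes at most $\Lambda$ values, and again keep the best part.

This gives sets $S_1,\dots,S_J$, a mass vector $\mu$ and a number $1\le c_0\le C$ such that

$$c_0\le c(S_j)<2c_0,\qquad\frac{\|\mu\|^2}{c_0^3}\ge\frac\Psi{3\Lambda}. \tag{5.3}$$

The remaining devices form a set $S_0$ of size at least $K/2$. Define

$$\theta=\frac1{20\sqrt{c_0}},\qquad\lambda=\sqrt{2\ln(200N)},\qquad D=\Big\lceil\Big(\frac{432(2\lambda+4)}\theta\Big)^2\Big\rceil .$$

Then $10^9\le D=O(c_0\log N)$, so $m\ge2D$ if $A$ is large enough. Put

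$$p=\Big\lfloor\frac M{4D}\Big\rfloor\ge\frac M{8D},\qquad a_j=\max\Big\{1,\Big\lfloor\frac{\mu_jM}{2D}\Big\rfloor\Big\}\ge\frac{\mu_jM}{4D},\qquad\rho_j=\frac{\theta a_j}{\|a\|}.$$

*Step 2: building a model.* Given $x_1,\dots,x_J,y\in\mathbb R^D$, we arrange the samples from top to bottom as follows:

1. all positives not used below;
2. $D$ buckets, each with $p$ positives from $S_0$ and $a_j$ negatives from every $S_j$, $j\ge1$;
3. a balancing block with $pD$ positives and $pD$ negatives from $S_0$;
4. all remaining negatives.

There are enough samples. The set $S_0$ has at least $M/2\ge2pD$ samples of each label, and $Da_j\le\max\{D,\mu_jM/2\}\le|S_j|(n-m)$. Also $D\sum_ja_j\le JD+M/2\le M$. So the first segment has at least $M/2$ positives, and the first three segments have fewer than $3M$ samples. Every swap within a bucket or within the block therefore has weight

$$\frac1{18M^2}\le\kappa\le\frac2{M^2}. \tag{5.4}$$

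Bucket $t$ has four score ranges, numbered from the top. Its positives take range 3 if $y_t>0$, and range 1 otherwise. Its negatives from $S_j$ take range 2 if $x_{jt}<0$, and range 4 otherwise. Compared with placing the positives first in every bucket, AP loses

$$\ell(x,y)=\sum_{t:\,y_t>0}\ell_t\Big(\sum_ja_j\mathbf 1\{x_{jt}<0\}\Big).$$

Here $\ell_t$ is a fixed function with $\ell_t(0)=0$. By (5.4), its unit increments lie in $[p/(18M^2),\,2p/M^2]$. In particular, $0\le\ell\le2p/M\le1/(2D)$.

Let $\bar\ell(y)$ be the mean of $\ell(x,y)$ over independent $x_j\sim\gamma$. The block cancels this mean. Moving its negatives above its positives, one swap at a time, loses at least $(pD)^2/(18M^2)\ge1/1152\ge1/(2D)$, in steps of at most $2/M^2$. So the block can be ordered, as a function of $y$ alone, to lose $1/(2D)-\bar\ell(y)$ up to an error of $2/M^2$. For a constant $\mathrm{AP}_0$, we then have

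$$\big|\mathrm{AP}-\mathrm{AP}_0-\bar\ell(y)+\ell(x,y)\big|\le\frac2{M^2}. \tag{5.5}$$

Each bucket sample needs two reserved score values, and the other samples need one value per sample. Thus $2Kn\le2^w$ values suffice. The scores on $S_j$ depend only on $x_j$, and those on $S_0$ only on $y$. We let $h_i$ be the model built from $x_1^i,\dots,x_J^i,y^i$.

*Step 3: the planted model wins.* Put $\tau=p\|a\|\sqrt D/M^2$, which is at least $2/M^2$. Work under $P_i$ and condition on $y$. The coordinates of the $x_j$ are then independent, and changing one of them changes a loss by at most $2pa_j/M^2$. By McDiarmid's inequality, all $N$ losses are within $\lambda\tau$ of their conditional means, except with probability $2Ne^{-\lambda^2/2}=0.01$.

For $i'\ne i$, the conditional mean is $\bar\ell(y^{i'})$. For model $i$, the conditional probability that $x^i_{jt}<0$ is at most $1/2$ when $y_t^i>0$. It is at most $1/2-\rho_j/3$ when $y^i_t\ge1$, because the Gaussian density exceeds $1/3$ on $[-1/2,0]$. Since $\Pr[y_t^i\ge1]>0.15$, Hoeffding's inequality shows that at least $D/8$ buckets have $y_t^i\ge1$, except with probability $0.01$. In that case a monotone coupling of the indicators gives

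$$\bar\ell(y^i)-\mathbb E_i[\ell(x^i,y^i)\mid y]\ge\frac D8\cdot\frac p{18M^2}\sum_j\frac{a_j\rho_j}3=\frac{\theta\sqrt D}{432}\,\tau\ge(2\lambda+4)\tau .$$

By (5.5), with probability at least $0.98$ the AP of $h_i$ exceeds that of every other model by at least $2\tau$. Moreover, by (5.3),

$$\tau\ge\frac{\|\mu\|}{32D^{3/2}}=\Omega\Big(\frac{\sqrt\Psi}{\Lambda^2}\Big),$$

so $\tau\ge\epsilon$ if $A$ is large enough.

*Step 4: the planted model cannot be found.* Suppose that a protocol within the budgets solves $\epsilon$-maximization. Draw $i$ uniformly and then draw the input from $P_i$. By Step 3, the protocol outputs $i$ with probability at least $0.98\cdot\frac23>0.65$. Fix its randomness so that this remains true.

The output of a device in $S_0$ is a function of $(\Pi,y)$. By Lemma 5.5, the average of $\mathrm{KL}(\tilde P_0\|\tilde P_i)$ is at most $4c_0\theta^2=1/100$. By the inequalities of Pinsker and Jensen, the success probability is at most $1/N+\sqrt{1/200}<0.58$. This is a contradiction. ∎

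## 6 Examples

### 6.1 Computing the Cut Parameter

In this section all capacities equal 1, and $\omega=\min\{1,1/(\pi K)\}$.

**LEMMA 6.1.**

*(a) If $c(S)\ge\eta|S|^{1/3}$ whenever $|S|\le K/2$, then $\psi\le\omega/\eta^3$.*

*(b) If at least $K/2$ devices have degree at most $\Delta$, then $\psi\ge\omega/(2\Delta^3)$.*

*(c) If $c(S)\le2$ for some $S$ with $K/4\le|S|\le K/2$, then $\psi\ge1/32$.*

*Proof.* For (a), feasibility gives $\mu_j\le\omega|S_j|$, so $\mu_j^2/c(S_j)^3\le\mu_j\omega/\eta^3$. Now sum over $j$. For (b), take $\lfloor1/\omega\rfloor\le K/2$ singletons of degree at most $\Delta$, each with mass $\omega$. For (c), take $S$ with mass $1/2$. ∎

Part (c) applies to rings and complete binary trees. For the other networks in Table 2 we use (a) and (b), with the standard bounds for $|S|\le K/2$:

- $c(S)=\Omega(\sqrt{|S|})$ on the square torus;
- $c(S)=\Omega(|S|)$ on stars and expanders;
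- $c(S)\ge|S|\log_2(K/|S|)=\Omega(|S|^{1/3}\log K)$ on the hypercube;
- $c(S)\ge|S|K/2$ on the complete graph.

| Network | Order of $\psi$ | Optimal bits per link |
|---|---|---|
| Ring, complete binary tree | $1$ | $\tilde\Theta(N\epsilon^{-2/3})$ |
| Star, square torus, bounded-degree expander | $\omega$ | $\tilde\Theta(N\epsilon^{-2/3}(1+\pi K)^{-1/3})$ |
| Hypercube | $\omega/\log^3K$ | $\tilde\Theta(N\epsilon^{-2/3}(1+\pi K)^{-1/3})$ |
| Complete graph | $\omega/K^3$ | $\tilde\Theta(N\epsilon^{-2/3}(1+\pi K)^{-1/3}/K)$ |

Table 2: The cost of $\epsilon$-maximization under the conditions of Corollary 4.1.

### 6.2 Results and Analysis

**Topology.** With the mixing matrix $I-\mathcal L/5$, where $\mathcal L$ is the graph Laplacian, the square torus and the complete binary tree both have spectral gap $\Theta(1/K)$. Their costs nevertheless differ by a factor of $(1+\pi K)^{1/3}$, up to logarithms. The torus is as good as a bounded-degree expander, whose gap is constant.

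**Imbalance.** The experiments in [7] compare a ring with a cube. For our problem, the hypercube gains a factor of $(1+\pi K)^{1/3}$ over the ring, up to logarithms. This factor is constant when $K\le1/\pi$, because one device can then hold most of the highly ranked negatives.

**AUPRC versus AUROC.** By Remark 3, selection by AUROC on the networks in the second and third rows costs $\tilde O(N+N\epsilon^{-2/3}K^{-1/3})$ bits per link at every positive rate. For small $\epsilon$ and large local datasets, AUPRC therefore costs more by a factor of at least $\min\{K,1/\pi\}^{1/3}$, up to logarithms.

## 7 Conclusion

For a finite set of models accessed through their scores, we determined the communication needed to maximize the pooled AUPRC on every network, up to polylogarithmic factors. The upper bound holds for local datasets of equal size and positive rate. The matching lower bound also requires these datasets to be large and $\epsilon$ to be small. One cut parameter captures the effects of both topology and imbalance. The optimal cost remains open for continuous model classes and for large families of models that share few features.
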